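# NONCONVERGENCE AND FINITE TERMINATION OF THE ε-SUBGRADIENT METHOD WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas and Mitter showed that the iterates of their ε-subgradient method converge when the minimizer is unique. We study how far uniqueness can be relaxed when the method uses the shortest ε-subgradient and exact line search. Let $a\in(0,1)$ be the factor by which ε is reduced. For polyhedral costs of two variables that are bounded below, the method terminates finitely if $a\ge 1/2$. For each $a<1/2$ in two variables, and each $a$ in three or more, there is a coercive piecewise linear convex cost for which the iterates fail to converge from an open set of starting points. We also determine which compact solution sets guarantee convergence, among polytopes, planar convex sets, and convex sets with empty interior.

## 1. General remarks

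Steepest descent with exact line search can stall short of the minimum of a nondifferentiable convex function [3], [4]. The ε-subgradient method of Bertsekas and Mitter [1] removes this defect by taking its direction from the ε-subdifferential. Its function values converge to the infimum, and its iterates converge if there is exactly one minimizer [1, Prop. 3]. For any other bounded solution set, [1] shows only that the iterates approach that set. Multiple solutions are common in linear and minimax problems, so it is natural to ask whether the method selects one of them.

Later work suggests that it should. Convergence of the whole sequence is known for relatives of the method in which the step is tied to the tolerance or to the decrease in cost; see Correa and Lemaréchal [5] and Robinson [6]. Bounded descent sequences for continuous semialgebraic costs converge under sufficient decrease and relative error conditions [7]. The proximal point method even terminates finitely on polyhedral costs [8]. An exact line search, however, gives no control of the step length, and these results do not cover it.

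In the negative direction, Powell [9] made coordinate descent cycle on a nonconvex function. The work closest to ours is that of Bolte and Pauwels [10]. By interpolating infinitely many nested convex sets, they built a smooth convex function on which gradient descent with exact line search spirals around the solution set. Related examples for the Frank–Wolfe method are in [11], and a polyhedral example for BFGS is in [12]. These examples concern directions formed from gradients at the iterates. The direction of [1] depends on the cost at points a fixed fraction of the way down to the optimal value, and its tolerance is restricted to the numbers $a^k\varepsilon_0$. We know of no earlier example in which its iterates fail to converge.

In § 2 we recall the method and prove two lemmas used in all our constructions. In § 3 we treat polyhedral costs. In the plane the behavior changes at $a=1/2$ from possible nonconvergence to guaranteed finite termination. The good range $1/2\le a<1$ is the one singled out, for a different purpose, in the Lemma of [1, § 3]. In three variables no value of $a$ guarantees convergence. In § 4 we fix the solution set and allow an arbitrary convex cost. We show that convergence is governed by the normal chords of the solution set that lie in its boundary. In all our counterexamples every line search has a unique solution.

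## 2. The method and two lemmas

Let $f:R^d\to(-\infty,+\infty]$ be a closed proper convex function with a nonempty set $M$ of minimizers. We normalize $\min f=0$. The set $\partial_\varepsilon f(x)$ consists of the vectors $g$ for which $f(x)-\varepsilon+\langle g,\cdot-x\rangle$ is a minorant of $f$. Thus $0\notin\partial_\varepsilon f(x)$ exactly when $\varepsilon<f(x)$. Throughout, we use the specific direction and step size proposed in [1, § 2].

*Step 1.* Fix $x_0$ with $f(x_0)<\infty$, a tolerance $\varepsilon_0>0$, and $a\in(0,1)$.

*Step 2.* Stop if $x_n\in M$. Otherwise let $\varepsilon_{n+1}$ be the first of the numbers $\varepsilon_n,a\varepsilon_n,a^2\varepsilon_n,\dots$ for which $0\notin\partial_{\varepsilon_{n+1}}f(x_n)$.

*Step 3.* Let $g_n$ be the vector of least Euclidean norm in $\partial_{\varepsilon_{n+1}}f(x_n)$, and put $y_n=-g_n/\|g_n\|$.

*Step 4.* Let $x_{n+1}$ be any minimizer of $f$ on the ray $\{x_n+\lambda y_n\mid\lambda\ge0\}$, and go to Step 2.

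Step 4 can be carried out if $f$ is polyhedral or $M$ is bounded, the only cases we consider. By [1, Prop. 3], an infinite run has $f(x_n)\to0$. If $M$ is bounded, the run is also bounded and its limit points lie in $M$.

In an infinite run we have

$$a f(x_n)\le\varepsilon_{n+1}\quad\text{for all large }n.\tag{1}$$

Indeed, the tolerance must be reduced at some iteration, since $f(x_n)\to0$. The inequality holds at each reduction, and it persists between reductions because $f(x_n)$ decreases. Also, since $\varepsilon_{n+1}<f(x_n)$, the definition of an ε-subgradient gives

$$\langle y_n,m-x_n\rangle>0\quad\text{for all }m\in M.\tag{2}$$

The first lemma lets us verify a step without computing an ε-subdifferential.

**LEMMA 1.** *Let $x'\ne x_n$, and let $\varepsilon'=a^k\varepsilon_n$ for an integer $k\ge0$. Assume that:*

(i) *$\varepsilon'<f(x_n)$, and either $k=0$ or $af(x_n)\le\varepsilon'$.*

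(ii) *There is an affine minorant $A$ of $f$ whose gradient is a positive multiple of $x_n-x'$, with $A(x_n)=f(x_n)-\varepsilon'$ and $A(z)=f(z)$ at some point $z\in(x_n,x']$.*

(iii) *Two affine minorants of $f$ equal $f$ at $x'$, one strictly decreasing and one strictly increasing in the direction $x'-x_n$.*

*Then $\varepsilon_{n+1}=\varepsilon'$, and $x'$ is the unique outcome of Step 4.*

*Proof.* Condition (i) gives $\varepsilon_{n+1}=\varepsilon'$. By (ii), $\nabla A\in\partial_{\varepsilon'}f(x_n)$, and every $g$ in this set satisfies

$$\langle g,x_n-z\rangle\ge f(x_n)-\varepsilon'-f(z)=\|\nabla A\|\,\|x_n-z\|.$$

Hence $g_n=\nabla A$. By (iii), $x'$ is the only minimizer on the ray. Q.E.D.

The second lemma passes from a single starting point to an open set of them.

**LEMMA 2.** *Let $f$ be real-valued with $M$ bounded. Let $x_0,x_1,\dots$ be an infinite run, each step of which satisfies the hypotheses of Lemma 1. Then there are a nonempty open set $U$ and a function $\tilde f$, the maximum of $f$ and $d+2$ affine functions, with the following properties. The solution set of $\tilde f$ is $M$. From any $x\in U$, with the same $a$ and $\varepsilon_0$, the method applied to $\tilde f$ generates $x,x_0,x_1,\dots$, with unique line minimizers.*

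*Proof.* Let $z_n$ be the point $z$ of step $n$. The compact set $Q=\{z_0\}\cup\{w\mid f(w)\le f(x_1)\}$ contains $M$, all $z_n$, and all $x_n$ with $n\ge1$. Consider the open convex cone

$$W=\{v\mid\langle v,w-x_0\rangle<0\text{ for all }w\in Q\}.$$

It contains $g_0$, because the minorant of step $0$ satisfies $A(w)\le f(w)\le f(z_0)<A(x_0)$ on $Q$. By (iii) there is $b\in\partial f(x_1)$ orthogonal to $g_0$, and $b\ne0$ since $x_1\notin M$. We have $\langle b,w-x_0\rangle\le0$ on $Q$. Choosing first $\eta>0$ and then $\eta'>0$ small, we obtain

$$v=g_0-\eta b\in W,\qquad v'=b+\eta'v\in W,\qquad\langle v,v'\rangle<0.$$

Let $K$ be the convex hull of $v'$ and a simplex in $W$ having $v$ in its interior, and let $\sigma$ be its support function. After multiplying $v,v',K$ by a large constant, we may assume that $f(x_0)+\sigma(w-x_0)<0$ on $Q$. Put

$$\tilde f=\max\{f,\ f(x_0)+\sigma(\cdot-x_0)\}.$$

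This function majorizes $f$ and equals it on $Q\cup\{x_0\}$. So the solution set is unchanged, and Lemma 1 still applies to every step of the given run.

For $x\neq x_0$ define

$$g(x)=\frac{\tilde f(x)-f(x_0)-\varepsilon_0}{\|x-x_0\|^2}\,(x-x_0).$$

The continuous function $t\mapsto\tilde f(x_0+tv)-f(x_0)-t\|v\|^2$ vanishes at $0$ and tends to $+\infty$, since $\sigma(v)>\|v\|^2$. It therefore equals $\varepsilon_0$ at some $t>0$, and there $g(x_0+tv)=v$. For $x$ in a neighborhood $U$ of $x_0+tv$, the vector $g(x)$ lies in $K$ and is a positive multiple of $x-x_0$, and $\langle v,x-x_0\rangle>0>\langle v',x-x_0\rangle$.

Now apply Lemma 1 at $x$ with $x'=z=x_0$, $\varepsilon'=\varepsilon_0$, and the minorants through $(x_0,f(x_0))$ with gradients $g(x),v,v'$. The first step ends at $x_0$ and leaves the tolerance unchanged. Q.E.D.

Multiplying $f$ and $\varepsilon_0$ by the same positive constant does not change the iterates. In a construction we may therefore choose $\varepsilon_0$ as we please.

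## 3. Polyhedral costs

A function is *polyhedral* if it is the maximum of finitely many affine functions $\ell_i$ on a nonempty polyhedron $\{w\mid\varphi_j(w)\le0\text{ for all }j\}$, with $\varphi_j$ affine, and is $+\infty$ elsewhere.

**PROPOSITION 1.** *Let $f$ be polyhedral on $R^2$ and bounded below, and let $1/2\le a<1$. Then the method reaches a minimizer in finitely many steps, for all $x_0$ and $\varepsilon_0$ and however ties in Step 4 are resolved.*

*Proof.* The function $\mu(x)=\operatorname{dist}(0,\partial f(x))$ takes finitely many values on the domain of $f$. We show that in an infinite run $\mu(x_{n+1})<\mu(x_n)$ for all large $n$, which is impossible.

For index sets $I,J$, consider the polyhedron of feasible points at which $\ell_i\ge0$ for $i\in I$ and $\varphi_j=0$ for $j\in J$. If it is nonempty, $f$ attains a minimum on it. Choose $t_0>0$ smaller than every positive number among these finitely many minima. If $f(x)<t_0$, take $I=\{i\mid\ell_i(x)\ge0\}$ and $J=\{j\mid\varphi_j(x)=0\}$. The corresponding minimum must be zero, so there is $v\in M$ with

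$$\ell_i(v)=0\ \text{ whenever }\ell_i(x)\ge0,\qquad\varphi_j(v)=0\ \text{ whenever }\varphi_j(x)=0.\tag{3}$$

Take $n$ so large that (1) holds and $f(x_n)<t_0$. Write $x,x^+,\varepsilon,y$ for $x_n,x_{n+1},\varepsilon_{n+1},y_n$. Use orthonormal coordinates with origin $v$ in which $g_n=(0,s)$, $s>0$. For the rest of this proof, subscripts $1,2$ denote coordinates.

The formula for the support function of $\partial_\varepsilon f(x)$ [2, p. 220] gives

$$-s=\sup_{g\in\partial_\varepsilon f(x)}\langle y,g\rangle=\inf_{\lambda>0}\frac{f(x+\lambda y)-f(x)+\varepsilon}{\lambda}.$$

The quotient is lower semicontinuous, tends to $+\infty$ as $\lambda\downarrow0$, and has nonnegative lower limit as $\lambda\to\infty$. So the infimum is attained. Thus the minorant $A=f(x)-\varepsilon+\langle g_n,\cdot-x\rangle$ equals $f$ at a point $z\neq x$ of the ray, and $g_n\in\partial f(z)$. Since $A$ decreases along the ray, $x^+$ lies at or beyond $z$.

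Let $b$ be the shortest vector in $\partial f(x)$, and put $B=f(x)+\langle b,\cdot-x\rangle$. Since $f\ge0$, the function $B/2$ is also a minorant of $f$. By (1), $B(x)/2\ge f(x)-\varepsilon$, so $b/2\in\partial_\varepsilon f(x)$. As $g_n$ is the projection of $0$ on this set,

$$b_2\ge2s.\tag{4}$$

If $x^+=z$, then $\mu(x^+)\le s<\mu(x)$, as required.

Otherwise let $C$ be one of the $\ell_i$ that equals $f$ on a nondegenerate final portion of $[z,x^+]$. Its gradient $c$ lies in $\partial f(x^+)$. The function $C$ is nonincreasing along the ray, and $C(z)\le A(z)$, $C(x^+)\ge A(x^+)$. Hence

$$0\le c_2\le s.\tag{5}$$

In particular $C(x)\ge f(x^+)>0$, so $C(0)=0$ by (3). Likewise $B(0)=0$, since $B$ is a convex combination of the $\ell_i$ active at $x$ plus a nonnegative combination of the active $\varphi_j$. Finally $A(0)\le0$. Consequently

$$\langle b,z\rangle\le sz_2,\qquad\langle c,z\rangle\le sz_2,\qquad0<f(z)\le sz_2 .$$

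By (4), $b_1z_1\le-sz_2<0$. Reversing the first axis if necessary, we have $z_1>0>b_1$. Then

$$c_1z_1\le sz_2\le|b_1|z_1,$$

so $c_1\le|b_1|$.

Write $x^+=(z_1,h)$. If $h<0$, then $C(x^+)>0$ gives $c_1>0$. If $h\ge0$, then $B(x^+)\le C(x^+)$ gives $(c_1-b_1)z_1\ge(b_2-c_2)h\ge0$. In both cases $c_1\ge b_1$, and so $|c_1|\le|b_1|$. With (4) and (5), this yields $\mu(x^+)\le\|c\|<\|b\|=\mu(x)$. Q.E.D.

Below $a=1/2$, even convergence can fail. In the next construction the iterates travel back and forth along one side of the solution set, turning at each end by a short step.

**PROPOSITION 2.** *Let $0<a<1/2$ and $\varepsilon_0>0$. There is a coercive maximum of at most twelve affine functions on $R^2$ such that, from a nonempty open set of starting points, the method has unique line minimizers and exactly two limit points.*

*Proof.* Put $\delta=\min\{1/10,(1-2a)/3\}$ and $r=1-\delta$. Let $\rho<\delta/4$ be a positive integer power of $a$, and put $\varepsilon_n=\rho^n$. For a point with Euclidean coordinates $(u,Y)$, set $X_\pm=\pm\sqrt{2\delta}\,u-1$, so that $X_++X_-=-2$. Let $f$ be the maximum of $0$ and the functions

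$$E=(1+r)Y,\quad R=\delta X+2rY,\quad S=(1+r)X-2rY,\quad T=2X-(1+2r)Y,\tag{6}$$

for $X=X_+$ and $X=X_-$. There are eight functions in all. We have $f(0)=0$, and the inequalities $E\le0$, $S\le0$ show that $M$ is bounded. The coefficients of $X$ in (6) are nonnegative, so only the larger of $X_\pm$ matters in evaluating $f$.

For $|\tau|\le r$ and either choice of $X$, the function

$$A_\tau=(1-\tau)X+2\tau Y$$

is a convex combination of $R=A_r$ and $S=A_{-r}$, and so is a minorant of $f$. It equals $f$ on the ray $X=2Y>0$. A displacement by its Euclidean gradient changes $(X,Y)$ by $2(\delta(1-\tau),\tau)$. Hence a displacement with increments $\Delta X,\Delta Y>0$ is a positive multiple of this gradient exactly when

$$\tau=\frac{\delta\,\Delta Y}{\Delta X+\delta\,\Delta Y}.\tag{7}$$

*The sequence.* Given numbers $\tau_n\in[0,2\delta]$, define

$$t_n=\frac{\varepsilon_{n+1}}{r-\tau_n}\quad(n\text{ even}),\qquad t_n=\frac{\varepsilon_{n+1}}{(r+\tau_n)(1-2\delta)}\quad(n\text{ odd}).\tag{8}$$

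Both denominators lie in $[1-3\delta,1]$. Thus $t_n<1$ and $t_{n+1}<\delta t_n/2$.

At step $n$ we use $X=X_+$ if $n\equiv0,1\pmod4$, and $X=X_-$ otherwise. Let $x_n$ be the point with $(X,Y)=(t_n,t_n)$ for even $n$, and $(X,Y)=(t_n,\delta t_n)$ for odd $n$. The increments of $x_n-x_{n+1}$ are

$$(\Delta X,\Delta Y)=\begin{cases}(t_n-t_{n+1},\ t_n-\delta t_{n+1}),&n\text{ even},\\ (2+t_n+t_{n+1},\ \delta t_n-t_{n+1}),&n\text{ odd}.\end{cases}$$

In both cases $0<\Delta Y\le2\Delta X$, so the right side of (7) lies in $[0,2\delta]$. It depends continuously on $\tau_n$ and $\tau_{n+1}$. We have thus defined a continuous map of the compact convex product $[0,2\delta]^{\mathbb N}$ into itself. By the Schauder–Tychonoff theorem it has a fixed point. We take this as $\{\tau_n\}$, so that (7) holds at every step.

*Verification of Lemma 1.* Substitution in (6) gives

$$f(x_n)=\begin{cases}E(x_n)=R(x_n)=(1+r)t_n,&n\text{ even},\\ S(x_n)=T(x_n)=(1+r(1-2\delta))t_n,&n\text{ odd}.\end{cases}$$

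Hence $a\le(1-3\delta)/2\le\varepsilon_{n+1}/f(x_n)<1$, which is (i).

By (8), $A_{\tau_n}(x_n)=f(x_n)-\varepsilon_{n+1}$. On $[x_n,x_{n+1}]$ the function $X-2Y$ changes sign while $Y$ stays positive. So the segment crosses the ray on which $A_{\tau_n}=f$. Together with (7), this proves (ii).

For (iii), suppose first that $n$ is even. Along the step, $S$ falls from $\delta t_n$ to $f(x_{n+1})<2t_{n+1}<\delta t_n$, and $T$ rises from $(1-2r)t_n<0$ to $f(x_{n+1})$. If $n$ is odd, $E$ falls to $f(x_{n+1})$, and the function $R$ formed with the other choice of $X$ rises from $\delta(2rt_n-2-t_n)<0$ to $f(x_{n+1})$.

Thus $\{x_n\}$ is a run of the method. Its limit points are $(\pm1/\sqrt{2\delta},0)$. Lemma 2 completes the proof. Q.E.D.

With a third variable, the iterates can circle a square for any value of $a$.

**PROPOSITION 3.** *Let $d\ge3$, $0<a<1$ and $\varepsilon_0>0$. There is a coercive maximum of finitely many affine functions on $R^d$ (at most twenty-two if $d=3$) such that, from a nonempty open set of starting points, the method has unique line minimizers and exactly four limit points.*

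*Proof.* Let $d=3$ and $\beta=4/(1-a)$, and let $\rho\le1/(16\beta)$ be a positive integer power of $a$. For a point $(u_1,u_2,\zeta)$ put

$$h_0=u_1-1,\quad h_1=u_2-1,\quad h_2=-u_1-1,\quad h_3=-u_2-1,\qquad q_j=h_j-\zeta.$$

Indices of these functions are read modulo $4$. Thus $h_j+h_{j+2}=-2$, and $(h_j,h_{j+1},\zeta)$ are orthonormal coordinates. Let $f$ be the maximum of $0$ and the sixteen functions

$$h_j,\qquad G_j=\tfrac12(h_j/\beta+h_{j+1}+\zeta),\qquad E_j=\beta q_j+\zeta/4,\qquad R_j=E_j+q_{j+1}-\rho q_j .$$

Then $f(0)=0$. The set $M$ is bounded: the $h_j$ bound $u_1$ and $u_2$, the $G_j$ bound $\zeta$ above, and the $E_j$ bound it below.

At a point with $\zeta>0$ and $0\le q_{n+1}\le q_n$, both $h_{n+2}$ and $h_{n+3}$ are less than $-2$. For $j\not\equiv n$ it follows that $h_j,G_j\le h_n$ and $E_j,R_j\le E_n$. At such a point, therefore,

$$f=\max\{h_n,G_n,E_n,R_n\}.\tag{9}$$

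*The sequence.* Put $J_n=\rho^{n+1}$ and $\varepsilon_n=(\beta-7/4)\rho^n$. Given $s_n\in[0,1]$, let $t_n=(1+s_n)J_n$, and define $x_n$ by

$$\zeta=t_n,\qquad q_n=J_n,\qquad q_{n+1}=\rho J_n .$$

In the coordinates $(h_n,h_{n+1},\zeta)$ we have $x_n-x_{n+1}=(D_n,\Delta_n,\Delta_n)$, where

$$D_n=2+t_n+t_{n+1}+J_n+J_{n+2},\qquad\Delta_n=t_n-t_{n+1}\in(0,2\rho).$$

Set

$$\lambda_n=\frac{2\Delta_n}{D_n+(2-1/\beta)\Delta_n}\in(0,2\rho),\qquad\kappa_n=1-\frac\rho2-\frac{2+s_n}{2\beta}\in(0,1).$$

The minorant $A_n=(1-\lambda_n)h_n+\lambda_nG_n$ then has as gradient a positive multiple of $x_n-x_{n+1}$. The map $\{s_n\}\mapsto\{\frac43\kappa_n\lambda_n\}$ sends $[0,1]^{\mathbb N}$ continuously into itself. We take $\{s_n\}$ to be a fixed point.

*Verification of Lemma 1.* At $x_n$ we have $h_n\le3J_n$, $h_n-G_n=\kappa_nJ_n$ and $E_n=R_n$. By (9), $f(x_n)=\beta J_n+t_n/4$. This gives (i), because $a(\beta+1/2)\le\beta-7/4$. Moreover,

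$$f(x_n)-A_n(x_n)=\left(\beta-\tfrac74-\tfrac34s_n+\kappa_n\lambda_n\right)J_n=\varepsilon_{n+1}.$$

The function $h_n-G_n$ is positive at $x_n$ and negative at $x_{n+1}$, so it vanishes at an intermediate point $z$. At $z$ we have $\zeta>0$ and

$$q_{n+1}=\rho J_n,\qquad q_n=\frac{\zeta+\beta\rho J_n}{2\beta-1}>0.$$

Along the step, $q_n$ falls from $J_n<1$ to below $-2$. So $z$ lies in the first half of the step, where $\zeta\ge J_n/2\ge8\beta\rho J_n$. Since $\beta\ge4$, it follows that at $z$

$$q_{n+1}\le q_n,\qquad\max\{E_n,R_n\}\le\left(\tfrac9{14}+\tfrac1{32}+\tfrac14\right)\zeta<\zeta<h_n .$$

By (9), $f(z)=A_n(z)$, which completes (ii).

Both $E_{n+1}$ and $R_{n+1}$ equal $f$ at $x_{n+1}$. The first decreases strictly along the step, since $q_{n+1}$ is constant and $\zeta$ decreases. The second increases strictly, since it is negative at $x_n$, where $q_{n+2}<-2$. This is (iii).

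The limit points of the run are $(\pm1,\pm1,0)$. For $d>3$, include in the maximum each additional coordinate and its negative; the same minorants verify the same run. Now apply Lemma 2. Q.E.D.

## 4. Solution sets that guarantee convergence

Let $M\subset R^d$ be a nonempty compact convex set, and fix $a\in(0,1)$. Call $M$ *safe* if every infinite run converges, for every closed proper convex cost with solution set $M$. In these terms, [1, Prop. 3(d)] says that a point is safe.

An ordered pair $(p,q)$ of distinct points is a *grazing normal* of $M$ if the segment $[p,q]$ lies in the boundary of $M$ (taken in $R^d$) and

$$\langle q-p,m-p\rangle\ge0\quad\text{for all }m\in M.$$

A *chain* is a sequence $p_0,p_1,\dots$ in which every pair $(p_n,p_{n+1})$ is a grazing normal. For example, the vertices of a rectangle, taken in cyclic order, form an infinite chain.

We first show that the method can be made to follow any infinite chain. The idea of assigning rapidly decreasing values to nested convex sets goes back to de Finetti and Fenchel; see [10].

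**PROPOSITION 4.** *Let $\{p_n\}$ be an infinite chain of $M$, and let $\varepsilon_0>0$. There are a real-valued convex function with solution set $M$ and points $x_n$ with $\|x_n-p_n\|\to0$ such that, from every $x$ in a nonempty open set, the method generates $x,x_0,x_1,\dots$, with unique line minimizers.*

*Proof.* *The sequence.* Let $e_n$ be the unit vector from $p_n$ to $p_{n+1}$. The definition of a chain gives $\langle e_n,e_{n+1}\rangle\le0$. Choose successively unit outer normals $\nu_n$ of supporting hyperplanes of $M$ containing $[p_n,p_{n+1}]$, and put $c_n=-\langle\nu_n,e_{n+1}\rangle\ge0$. If $c_n=0$, the same hyperplane contains the next segment; in this case we choose $\nu_{n+1}=\nu_n$ and put $\hat c_n=1$. Otherwise put $\hat c_n=c_n$.

Let $\Delta=\operatorname{diam}M+4$ and $\delta_0=1$. Choose positive numbers with

$$\delta_{n+1}\le\delta_n^2/(10\Delta),\qquad\delta_{n+2}\le\hat c_n\delta_{n+1}/10 .$$

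Repeated substitution in

$$\eta_n=\hat c_n\delta_{n+1}+\langle\nu_n,\nu_{n+1}\rangle\eta_{n+1}\tag{10}$$

gives an absolutely convergent series, and hence a solution with $|\eta_n|\le2\delta_{n+1}$. Then (10) implies $\eta_n\ge8\delta_{n+2}$. Define

$$x_n=p_n-\delta_ne_n+\eta_n\nu_n,$$

and let $D_n$ be the closed convex hull of $M\cup\{x_k\mid k\ge n\}$. We have $\|x_n-p_n\|\le2\delta_n$, so every point of $D_n$ is within $2\delta_n$ of $M$. We claim that

$$\gamma_n:=\min_{w\in D_{n+1}}\langle x_{n+1}-x_n,w-x_n\rangle>0,\tag{11}$$

and that

$$\text{the line }L_n\text{ through }x_n\text{ and }x_{n+1}\text{ does not meet }D_{n+2}.\tag{12}$$

For (11), note that $x_{n+1}-x_n$ differs from $(\|p_{n+1}-p_n\|+\delta_n)e_n$ by at most $4\delta_{n+1}$. For $w\in D_{n+1}$ we have $\|w-x_n\|\le\Delta$ and $\langle e_n,w-x_n\rangle\ge\delta_n-2\delta_{n+1}\ge\delta_n/2$. Thus $\gamma_n\ge\delta_n^2/2-4\Delta\delta_{n+1}>0$.

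For (12), call $\langle\nu_n,w-p_n\rangle$ the height of $w$. Points of $M$ have nonpositive height, and $x_n$ has height $\eta_n$. If $c_n>0$, then $x_{n+1}$ also has height $\eta_n$, by (10). Heights on $D_{n+2}$ are at most $2\delta_{n+2}<\eta_n$, and (12) follows.

Suppose $c_n=0$. Let $j>n$ be the first index with $c_j>0$, or $j=\infty$ if there is none. The heights of $x_n,\dots,x_j$ are $\eta_n>\eta_{n+1}>\cdots$. If $j$ is finite, $x_{j+1}$ has height $\eta_j$, and later points have height at most $2\delta_{j+2}<\eta_j$. So heights on $D_{n+2}$ are at most $\eta_{n+1}$. This excludes the points of $L_n$ that precede $x_{n+1}$.

For the remaining points of $L_n$, consider the function $\langle e_{n+1},\cdot-p_{n+1}\rangle$. It is nonnegative at $x_n$ and equals $-\delta_{n+1}$ at $x_{n+1}$, so it is at most $-\delta_{n+1}$ from $x_{n+1}$ onward. On $D_{n+2}$ it is at least $-2\delta_{n+2}$. This proves (12).

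*The function.* Put $\alpha_n=1-\langle x_{n+1}-x_n,\cdot-x_n\rangle/\gamma_n$. Then $\alpha_n(x_n)=1$ and $\alpha_n\le0$ on $D_{n+1}$. Let $z_n\in(x_n,x_{n+1})$ be the point where $\alpha_n=1/2$.

For $n\ge1$, strict separation in (12) gives an affine function equal to $1$ on $L_{n-1}$ and less than $1$ on the compact set $D_{n+1}$, hence also at $z_n$. After magnifying its deviation from $1$, we may take it negative on $D_{n+1}\cup\{z_n\}$. Add and subtract a small multiple of $\langle x_n-x_{n-1},\cdot-x_n\rangle$. This gives affine functions $\beta_n^\pm$ that equal $1$ at $x_n$, are negative on $D_{n+1}\cup\{z_n\}$, and have slopes of opposite signs along $L_{n-1}$. Put $\beta_0^\pm=2\alpha_0-1$, and define

$$F_n=\max\Big\{(1-a)\alpha_n,\ \beta_n^+,\ \beta_n^-,\ \frac{1-a}{2\Delta}\operatorname{dist}(\cdot,D_{n+1})\Big\}.$$

Each $F_n$ is nonnegative, convex and Lipschitz, with zero set $D_{n+1}$. Also $F_n(x_n)=1$ and $F_n(z_n)=(1-a)/2$.

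Let $t_0=\varepsilon_0$. For $n\ge1$ take $t_n/t_{n-1}$ to be a positive integer power of $a$, so small that $t_nF_n$ has Lipschitz constant at most $1$ and is at most $(1-a)t_{n-1}/2$ on $D_0$. Then $f=\sup_nt_nF_n$ is finite and convex, with zero set $\bigcap_nD_n=M$. At $x_n$ and $z_n$ the terms with index below $n$ vanish, and those with index above $n$ are at most $(1-a)t_n/2$. Hence

$$f(x_n)=t_n,\qquad f(z_n)=(1-a)t_n/2 .$$

Lemma 1 therefore applies to step $n$ with $\varepsilon'=at_n$, $A=(1-a)t_n\alpha_n$, and the minorants $t_{n+1}\beta_{n+1}^\pm$. Lemma 2 completes the proof. Q.E.D.

For the converse we need a local estimate. Its use of an interior ball is familiar from the relaxation method of Motzkin and Schoenberg [13].

**LEMMA 3.** *Suppose $M$ contains a closed ball of radius $r>0$, and put $C=2\operatorname{diam}M/r$. Let $q\in M$.*

(a) *Let $w_0,\dots,w_j$ lie within distance $\rho\le r/2$ of $q$ and satisfy $\langle w_{i+1}-w_i,m-w_i\rangle\ge0$ for all $m\in M$ and $i<j$. Then*

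$$\sum_{i<j}\|w_{i+1}-w_i\|\le C\|w_0-w_j\|,\qquad\langle w_0-w_j,m-q\rangle\le C\rho\|w_0-w_j\|\quad(m\in M).$$

(b) *For all sufficiently small $\rho>0$, no $p\in M\setminus\{q\}$ satisfies*

$$\langle p-q,m-q\rangle\le C\rho\|p-q\|\quad\text{for all }m\in M.\tag{13}$$

*Proof.* (a) Let $c$ be the center of the ball, and let $y$ be the unit direction of a nonzero step. Taking $m=c-ry$ gives $\langle y,c-q\rangle\ge r-\rho\ge r/2$. For general $m\in M$ we get $\langle y,m-q\rangle\ge-\rho$. Multiply these inequalities by the step lengths and sum.

(b) Otherwise there are points $p_k$ satisfying (13) with $\rho_k\to0$. Pass to a subsequence along which $(p_k-q)/\|p_k-q\|$ tends to a unit vector $v$. Then $\langle v,m-q\rangle\le0$ on $M$. Taking $m=p_k$, dividing by $\|p_k-q\|$ and passing to the limit gives $\|v\|^2\le0$, a contradiction. Q.E.D.

**PROPOSITION 5.** *Let $M\subset R^d$ be a compact convex set with more than one point. For every $a\in(0,1)$ the following hold.*

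(a) *If $M$ has empty interior, it has an infinite chain. If $M$ has an infinite chain, it is not safe.*

(b) *If the number of terms in the chains of $M$ is bounded, then $M$ is safe.*

(c) *If $d=2$, then $M$ is safe if and only if there are no points $p,q$ for which both $(p,q)$ and $(q,p)$ are grazing normals.*

(d) *If $M$ is a polytope, it is safe if and only if it has no infinite chain.*

*Proof.* (a) Suppose $M$ has empty interior, and let $p,q$ be the endpoints of a diameter. Then $p,q,p,q,\dots$ is a chain, and Proposition 4 shows that $M$ is not safe. This settles every assertion for such sets. From now on assume that $M$ contains a ball of radius $r>0$.

By Proposition 4 it suffices to show that an infinite chain cannot converge. Suppose $p_n\to q$. For large $n$, apply Lemma 3(a) to $p_n,\dots,p_j$ and let $j\to\infty$. We obtain (13) with $p=p_n$ and $\rho=\sup_{i\ge n}\|p_i-q\|$. Since $p_n\ne q$ infinitely often, this contradicts Lemma 3(b).

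For the remaining parts, consider a nonconvergent run, and let $\Omega$ be its set of limit points. This set lies in the boundary of $M$ and has at least two points. No search ray meets $M$, since the run would then stop. Together with (2), this shows that

$$\text{every limit point }(p,q)\text{ of }\{(x_n,x_{n+1})\}\text{ with }p\ne q\text{ is a grazing normal.}\tag{14}$$

(b) We show that each $q\in\Omega$ ends a grazing normal $(p,q)$ with $p\in\Omega$. Repeating this produces chains with arbitrarily many terms.

Choose $\rho\le r/2$ so small that Lemma 3(b) applies and the run is infinitely often outside the closed ball of radius $\rho$ about $q$. Let $x_{j_k}\to q$, and let $i_k$ be the least index for which $x_{i_k},\dots,x_{j_k}$ all lie in this ball. Then $i_k\to\infty$. Along a subsequence, $(x_{i_k-1},x_{i_k})\to(p,p')$ with $p\neq q$. By (2) and Lemma 3(a), the point $p'$ satisfies (13), so $p'=q$. By (14), $(p,q)$ is a grazing normal.

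(c) A pair as in the statement gives an infinite chain, so $M$ is then not safe. Conversely, given a nonconvergent run, take a grazing normal $(p,q)$ with $q\in\Omega$, as just constructed. Along a subsequence, $x_n\to q$ and $y_n\to y$. Then $\langle y,m-q\rangle\ge0$ on $M$, and the ray from $q$ in the direction $y$ misses the interior of $M$.

If the tangent cone of $M$ at $q$ had angle greater than $\pi/2$, the first property would place $y$ in the interior of that cone, contradicting the second. So the angle is at most $\pi/2$. Hence $\langle p-q,m-q\rangle\ge0$ on $M$, and $(q,p)$ is a grazing normal too.

(d) In view of (a), it suffices to show that each $p\in\Omega$ begins a grazing normal ending in $\Omega$. Let $T$ be the tangent cone of $M$ at $p$. Choose $\rho\le r/2$ so that $M$ and $p+T$ coincide within distance $3\rho$ of $p$, and the run is infinitely often outside the closed ball of radius $\rho$ about $p$.

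Let $x_{i_k}\to p$, and let $j_k\ge i_k$ be the last index before the run next leaves this ball. Along a subsequence, $(x_{j_k},x_{j_k+1})\to(q,q')$ with $q'\ne p$. If $q=p$, then (14) applies to $(p,q')$.

If $q\neq p$, then $q$ is a boundary point of $p+T$, so $[p,q]$ lies in the boundary of $M$. Let $v\in T$ be a unit vector, and let $i_k\le n<j_k$. If $m_n$ is the projection of $x_n$ on $M$, then $\|m_n-p\|\le\rho$, so $m_n+\rho v\in M$. By (2),

$$\langle y_n,v\rangle\ge-\operatorname{dist}(x_n,M)/\rho .$$

By Lemma 3(a) these steps have total length at most $2C\rho$. Multiplying by the step lengths, summing, and letting $k\to\infty$ gives $\langle q-p,v\rangle\ge0$. Thus $(p,q)$ is a grazing normal. Q.E.D.

*Example.* A compact convex set with nonempty interior has no grazing normal if it is strictly convex, or if it has a unique supporting hyperplane at each boundary point. Such sets are safe. In the plane, so are regular polygons with at least five sides and parallelograms other than rectangles. Segments, triangles and rectangles are not safe; for a triangle, take the longest side in part (c).

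## 5. Conclusions

The uniqueness assumption in [1, Prop. 3(d)] cannot be replaced by compactness of the solution set, even for piecewise linear costs with unique line minimizers. Among compact solution sets with empty interior, only a point guarantees convergence. For polytopes and planar sets, Proposition 5 gives the exact condition. For planar polyhedral costs, the conclusion of [1] improves to finite termination precisely in the range $a\ge1/2$.

Our counterexamples depend on $a$ and $\varepsilon_0$. They persist when the starting point is perturbed, but we do not claim that they persist when the cost or $\varepsilon_0$ is perturbed. Proposition 5 leaves one class of compact solution sets undecided: nonpolyhedral bodies in dimension three or more that have arbitrarily long finite chains but no infinite chain.
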